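# ADMM with a Bounded Penalty Converges for Non-Lipschitz Tensor Dictionary Learning without Surjectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**
Tensor dictionary learning for image alignment penalizes the dictionaries by $\|G_iD_i\|_p^p$ and is solved by a proximal linearized alternating direction method of multipliers (ADMM). For $0<p<1$, its analysis meets two obstacles: (1) the matrices $G_i$ are not surjective; (2) the regularizer is neither Lipschitz nor weakly convex. Yu and Bai let the penalty grow geometrically and state that the accumulation points of bounded runs are Karush–Kuhn–Tucker (KKT) points. We show that this can fail, and we prove a stronger conclusion for $0<p<1$ by changing only the penalty rule. For arbitrary $G_i$ and the usual nonconvex penalties, every bounded run converges to one KKT point with finite length, and the penalty is raised only finitely often. For a large constant penalty, the number of support changes is bounded in terms of $p$ and the $G_i$ alone, and an $\epsilon$-KKT point is reached in $\mathcal O(\epsilon^{-2})$ iterations. Boundedness is automatic for level-bounded objectives. Our penalty threshold has the optimal order in the regularization parameter. The results also cover the classical ADMM for $\ell_p$ total variation restoration.

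**Keywords** Dictionary learning · ADMM · Non-Lipschitz regularization · Support identification · Global convergence

## 1 Introduction

ADMM is a standard solver for nonconvex imaging models. In the data-driven tensor dictionary learning (DTDL) model of Yu and Bai [18], it is applied to

$$
\min_{\mathcal L,D_i,\mathcal E,\Theta}\ \|\mathcal L\|_{\circledast}^{\psi}+\lambda_1\|\mathcal E\|_1^{\psi}+\lambda_2\sum_{i=1}^3\|G_iD_i\|_p^p+\frac\beta2\|\mathcal L\times_1D_1\times_2D_2\times_3D_3+\mathcal E-\mathcal Y_0-\mathcal J\Theta\|_F^2. \tag{1}
$$

Here $\mathcal Y_0$ is the warped data, $\Theta$ is the increment of the transformations, and $\mathcal J$ is linear. The function $\psi:\mathbb R\to[0,\infty)$ is even, lower semicontinuous, concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0$. The term $\|\mathcal E\|_1^\psi$ sums $\psi$ over the entries of $\mathcal E$. The term $\|\mathcal L\|_\circledast^\psi$ sums it over the singular values of each Fourier slice of $\mathcal L$ and averages over the slices.

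Algorithm 2 of [18] splits $C_i=G_iD_i$ and multiplies the penalty $\alpha$ by $\rho>1$ at every iteration. The main result there, Theorem 4, states that all accumulation points are KKT points if the primal iterates are bounded. We study the non-Lipschitz case $0<p<1$. The matrix $G_i$ has $n_i(n_i-1)/2$ rows and rank less than $n_i$, so it is not surjective when $n_i\ge3$. Related convergence results fall into three groups.

**Surjectivity based results:** Li and Pong [9], Wang et al. [14] and Boţ and Nguyen [6] allow non-Lipschitz terms and a constant penalty. They bound the multiplier increments through a range condition, which for our splitting means that $G_i$ is surjective.

**Convexity based results:** Zhang and Luo [22], Kong and Monteiro [8] and Yuan [19] treat a convex nonsmooth last block by adding smoothing or damping to ADMM. The closest result to ours is due to Lin et al. [10]. They obtain $\mathcal O(\epsilon^{-2})$ complexity and whole-sequence convergence with a constant penalty and without surjectivity. They require a subtransversality condition and a globally Lipschitz, weakly convex regularizer, which excludes $p<1$.

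**Results for non-Lipschitz composite terms:** Wu et al. [17, Theorem 7.7] analyze ADMM with the non-surjective image gradient under the assumption that the multiplier increments tend to zero. Wu et al. [16] point out the lack of an ADMM theory in this setting, and design a double-loop method that forces the support to shrink.

To our knowledge, convergence of ADMM with a bounded penalty has remained open for $\|Gx\|_p^p$ with $p<1$ and general $G$. Support identification is usually deduced from a descent inequality [20], and no such inequality is available here at the outset. We therefore reverse the order. Near zero, the slope $p|c|^{p-1}$ dominates the forces exerted by the data and by much larger entries. A group of small entries is thus trapped, and it can reopen only a bounded number of times. Descent is proved afterwards.

Our contributions are as follows:

(i) For a large constant penalty and any $G$, we bound the number of support changes independently of the data, the penalty and the starting point. We deduce whole-sequence convergence, $\mathcal O(\epsilon^{-2})$ complexity, and boundedness for level-bounded objectives (Theorem 1).

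(ii) We give a computable penalty rule that needs no threshold. Under the boundedness hypothesis of [18, Theorem 4], the whole primal-dual sequence converges to a KKT point of (1) when $\psi$ is any of the penalties listed in [18] (Theorem 2).

(iii) We show that the penalty rule has to be changed: with geometric growth, [18, Theorem 4] is false for every $p\in(0,2]$ (Theorem 3).

(iv) We show that the order $\lambda^{-1/(1-p)}$ of our threshold in the regularization parameter $\lambda$ is optimal (Theorem 4).

Section 2 collects the tools, and Sect. 3 describes the model and the algorithm. The convergence analysis is in Sect. 4. Section 5 discusses sharpness and limitations, and Sect. 6 concludes.

## 2 Preliminary Knowledge

We write $[m]=\{1,\dots,m\}$ and $\Delta y^t=y^t-y^{t-1}$. Vector norms are Euclidean, and $\partial$ is the limiting subdifferential [13]. A vector $c=(c_1,\dots,c_m)$ consists of $m$ Euclidean blocks, and its support is $\{j:c_j\ne0\}$. For $J\subseteq[m]$, the vector $c_J$ keeps the blocks in $J$ and sets the others to zero.

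Let $G\neq0$ be a linear map into this space and let $V$ be its range. We denote by $P$ the orthogonal projection onto $V$ and put $P^\perp=I-P$. A constant is *structural* if it depends only on $p$, $V$ and the partition into blocks. Except in Theorem 3, $0<p<1$.

### 2.1 Proximal Mapping

The next lemma is the scalar formula of [11], applied along the direction of $\zeta$.

**Lemma 1** [11] *For $\mu>0$, put $c_\mu=(2\mu(1-p))^{1/(2-p)}$ and $\zeta_\mu=c_\mu+\mu pc_\mu^{p-1}$. The point $0$ minimizes $\mu\|y\|^p+\frac12\|y-\zeta\|^2$ if and only if $\|\zeta\|\le\zeta_\mu$. A point $y\neq0$ minimizes it if and only if $\|y\|\ge c_\mu$ and $\zeta=y+\mu p\|y\|^{p-2}y$.*

In particular, every minimizer $y$ satisfies

$$
\|\zeta-y\|\le\zeta_\mu=\min_{s>0}\,(s/2+\mu s^{p-1})\le\tfrac32\mu^{1/(2-p)}. \tag{2}
$$

### 2.2 Douglas–Rachford Operator of Two Subspaces

For $J\subseteq[m]$, define the mutually orthogonal subspaces

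$$
\mathsf W_J=\{z\in V:z_J=0\},\qquad \mathsf A_J=\{z\in V^\perp:z_{J^c}=0\},\qquad \mathsf E_J=(\mathsf W_J\oplus\mathsf A_J)^\perp .
$$

When $J$ is clear, $P_{\mathsf A}$ and $P_{\mathsf E}$ denote the projections onto the last two. Put $T_Jz=Pz_{J^c}+P^\perp z_J$. Direct expansion gives

$$
Pc+P^\perp q=T_J(c+q)+(2P-I)(c_J-q_{J^c}), \tag{3}
$$

$$
z-T_Jz=P^\perp z_{J^c}+Pz_J=P^\perp z+(2P-I)z_J. \tag{4}
$$

The following fact is known; see [2] for the sharp constant.

**Lemma 2** *There is a structural $\sigma\in(0,1)$ such that, with $\kappa=\sqrt{1-\sigma^2}$, for all $J$ and $z$,*

$$
\sigma\|P_{\mathsf E}z\|\le\|z-T_Jz\|,\qquad \|P_{\mathsf E}T_Jz\|\le\kappa\|P_{\mathsf E}z\|.
$$

**Proof** By (4), the fixed space of $T_J$ is $\mathsf W_J\oplus\mathsf A_J$. The map $(2T_J-I)z=(2P-I)(z_{J^c}-z_J)$ is orthogonal, so $\mathsf E_J$ is invariant under $T_J$. Since $I-T_J$ is injective on $\mathsf E_J$ and there are finitely many $J$, the first inequality follows. The second follows from $\|T_Jz\|^2+\|z-T_Jz\|^2=\|z\|^2$. □

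### 2.3 Kurdyka–Łojasiewicz Inequality

We call a function *tame* if it is definable in the real exponential field, which is o-minimal [15]. Semialgebraic functions and real powers are tame, as are their sums and compositions. Thus all terms of (1) are tame when $\psi$ is the $\ell_q$, SCAD or minimax concave (MCP) penalty.

**Lemma 3** ([3] and [4, Lemma 6]) *Let $\Upsilon$ be tame, lower semicontinuous and equal to $\Upsilon_*\in\mathbb R$ on a compact set $\Omega$. There are $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$, of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that*

$$
\varphi'(\Upsilon(y)-\Upsilon_*)\operatorname{dist}(0,\partial\Upsilon(y))\ge1
$$

*whenever $\operatorname{dist}(y,\Omega)<\eta$ and $0<\Upsilon(y)-\Upsilon_*<\eta$.*

## 3 Optimization Procedure

In this section, we embed (1) in a general model and state the algorithm.

### 3.1 General Model

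With $v=(x,\xi)$ and $\lambda>0$, consider

$$
\min_v\ \Phi(v)=f(v)+g(Gx),\qquad f(v)=h(v)+r(\xi),\qquad g(c)=\lambda\sum_{j=1}^m\|c_j\|^p. \tag{5}
$$

Here $\nabla h$ is locally Lipschitz, $r$ is real-valued and lower semicontinuous, and $f\ge0$. Problem (1) is the case $x=(D_1,D_2,D_3)$, $\xi=(\mathcal L,\mathcal E,\Theta)$, $Gx=(G_iD_i)_{i\in[3]}$ and $\lambda=\lambda_2$, with scalar blocks.

For $\mathcal T=(v,c,q)$, the augmented Lagrangian is

$$
\mathbb L_\alpha(\mathcal T)=f(v)+g(c)+\langle q,Gx-c\rangle+\frac\alpha2\|Gx-c\|^2 .
$$

Put $\operatorname{res}(\mathcal T)=\operatorname{dist}(0,\partial\mathbb L_0(\mathcal T))$. We call $\mathcal T$ an *$\epsilon$-KKT point* if $\operatorname{res}(\mathcal T)\le\epsilon$. For $\epsilon=0$ this is the KKT system

$$
\nabla_xh(v)+G^Tq=0,\qquad 0\in\nabla_\xi h(v)+\partial r(\xi),\qquad q\in\partial g(c),\qquad Gx=c.
$$

Fix $\alpha_0>0$. We allow any update $v\mapsto v^+$ with the following properties.

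**Assumption 1** There are $\nu>0$ and, for each $R>0$, a number $\ell_R$, all independent of $c$, $q$, $\lambda$ and $\alpha\ge\alpha_0$, such that:

(a) $\mathbb L_\alpha(v^+,c,q)\le\mathbb L_\alpha(v,c,q)-\frac\nu2\|v^+-v\|^2$;

(b) $\operatorname{dist}(0,\partial_v\mathbb L_\alpha(v^+,c,q))\le\ell_R\|v^+-v\|$ if $\|v\|,\|v^+\|\le R$;

(c) $r(\xi^+)\le r(\xi')+\ell_R\|\xi'-\xi^+\|$ if $\|v\|,\|v^+\|,\|\xi'\|\le R$.

The *DTDL sweep* of [18] has a proximal parameter $\delta>0$. It first takes a proximal gradient step in $\mathcal L$ with inverse step size $\delta+\beta\max\{10^{-3},\prod_i\|D_i\|^2\}$, where $\|D_i\|$ is the spectral norm. It then minimizes $\mathbb L_\alpha$, plus $\delta/2$ times the squared change of the block, over $D_1,D_2,D_3,\mathcal E,\Theta$ in turn.

**Lemma 4** *The DTDL sweep satisfies Assumption 1 with $\nu=\delta$.*

The proof is in Appendix A.

### 3.2 ADMM with a Bounded Penalty

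Fix $\delta\ge0$. One iteration computes $v^t=(v^{t-1})^+$ at $(c^{t-1},q^{t-1})$, and then

$$
c^t\in\arg\min_c\ \mathbb L_\alpha(v^t,c,q^{t-1})+\frac\delta2\|c-c^{t-1}\|^2,\qquad q^t=q^{t-1}+\alpha(Gx^t-c^t). \tag{6}
$$

With the DTDL sweep, this is one iteration of [18, Algorithm 2], because the $c$-update commutes with those of $\mathcal E$ and $\Theta$. We measure the primal and dual steps by

$$
X_t=\frac\nu2\|\Delta v^t\|^2+\frac\alpha4\|\Delta c^t\|^2,\qquad Y_t=\frac1\alpha\|\Delta q^t\|^2 .
$$

The penalty is either kept constant or tuned as follows.

**Algorithm 1** ADMM with a self-tuned penalty

**Require:** $\mathcal T^0$, $\alpha_0>0$, $\rho>1$.
**Initialize:** $\alpha=\alpha_0$, $k=1$, $\chi=0$.
**for** $t=1,2,\dots$ **do**

- ***Step 1.*** Compute $v^t$, and then $(c^t,q^t)$ by (6).
- ***Step 2.*** Set $\chi\leftarrow(1-1/k)\chi+\mathbb L_\alpha(\mathcal T^{t-1})-\mathbb L_\alpha(\mathcal T^t)-\frac12X_t-Y_t$.
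- ***Step 3.*** If $\chi<0$, declare a *failure*: set $k\leftarrow k+1$ and $\chi\leftarrow k$, and, if the new $k$ is a perfect square, set $\alpha\leftarrow\rho\alpha$.

**end for**

**Remark 1** Raising a penalty only when a descent test fails is an idea used in [5]. The discounted credit $\chi$ is modeled on the nonmonotone line search of [21].

We record three facts about an iteration with penalty $\alpha$. Put

$$
\tau=(\lambda/\alpha)^{1/(2-p)},\qquad s^t=q^t-\delta\Delta c^t .
$$

Note that $\lambda\tau^p=\alpha\tau^2\to0$ and $\alpha\tau\to\infty$ as $\alpha\to\infty$.

First, the $c$-update is the blockwise proximal step with $\mu=\lambda/(\alpha+\delta)$ at

$$
\zeta=\frac{\alpha Gx^t+q^{t-1}+\delta c^{t-1}}{\alpha+\delta},
$$

and $s^t=(\alpha+\delta)(\zeta-c^t)\in\partial g(c^t)$. Lemma 1 and (2) give

$$
\|s_j^t\|\le\tfrac32(\alpha+\delta)\tau,\qquad c_j^t\ne0\ \Longrightarrow\ \|c_j^t\|\ge c_\mu,\quad s_j^t=\lambda p\|c_j^t\|^{p-2}c_j^t. \tag{7}
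$$

If $\alpha\ge\delta$, then $c_\mu\ge(1-p)\tau$.

Second, put $z^t=c^t+q^t/\alpha$ and $u^t=-P\big(q^{t-1}+\alpha(Gx^t-c^{t-1})\big)\in V$. Since $z^t=Gx^t+q^{t-1}/\alpha$, we obtain the Douglas–Rachford form of ADMM (cf. [7]):

$$
z^t=Pc^{t-1}+(P^\perp q^{t-1}-u^t)/\alpha. \tag{8}
$$

Third, $q^{t-1}+\alpha(Gx^t-c^{t-1})=q^t+\alpha\Delta c^t$. Hence, if $\|v^{t-1}\|,\|v^t\|\le R$, Assumption 1(b) yields

$$
\operatorname{res}(\mathcal T^t)\le\ell_R\|\Delta v^t\|+(\alpha\|G\|+\delta)\|\Delta c^t\|+\|\Delta q^t\|/\alpha. \tag{9}
$$

## 4 Convergence Analysis

We first control the support, then derive a descent inequality, and finally prove the main results.

### 4.1 Support Analysis

This subsection concerns (8) in units where $\alpha=\tau=1$. The objective $f$ plays no role. The first lemma is a perturbed form of the Fejér inequality for Douglas–Rachford splitting. Truncating one component of the potential removes the error term, so errors cannot accumulate over time.

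**Lemma 5** *Fix $J\subseteq[m]$ and $F>0$. Put $\Lambda=20F/\sigma^2$ and*

$$
\Psi(z)=\|P_{\mathsf A}z\|^2+\max\{\|P_{\mathsf E}z\|^2,\Lambda^2\}.
$$

*Suppose that $u\in V$, $\|u\|\le F$, $\|q_{J^c}\|\le F$ and $\langle c_J,q_J\rangle\ge2\Lambda\|c_J\|$. Then*

$$
\Psi(Pc+P^\perp q-u)\le\Psi(c+q)-2\Lambda\|c_J\|.
$$

**Proof** Put $z=c+q$, $\hat z=Pc+P^\perp q$, $z^+=\hat z-u$, $b=\|c_J\|$ and $d=\|z-\hat z\|$. Write $z=w+a+e$ and $z^+=w^++a^++e^+$ along $\mathsf W_J\oplus\mathsf A_J\oplus\mathsf E_J$. By (3) and Lemma 2,

$$
\sigma\|e\|\le d+b+F,\qquad \|e^+\|\le\|e\|+b+2F. \tag{10}
$$

Since $w\in V$ and $d^2=\|P^\perp c\|^2+\|Pq\|^2$, we have

$$
\|\hat z-w\|^2=\|c-w\|^2+\|q\|^2-d^2=\|a\|^2+\|e\|^2-2\langle c-w,q\rangle-d^2.
$$

The identities $(c-w)_J=c_J$ and $(c-w)_{J^c}=(e-q)_{J^c}$ imply

$$
\langle c-w,q\rangle\ge2\Lambda b-F\|e\|-F^2.
$$

Since $u\perp\mathsf A_J$, we also have

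$$
\|\hat z-w\|^2\ge\|a^+\|^2+\|e^++P_{\mathsf E}u\|^2\ge\|a^+\|^2+\|e^+\|^2-2F\|e^+\|.
$$

Together these give

$$
\|a^+\|^2+\|e^+\|^2\le\|a\|^2+\|e\|^2-d^2-4\Lambda b+2F(\|e\|+\|e^+\|+F).
$$

By (10) and $5Fd/\sigma\le d^2+25F^2/(4\sigma^2)$,

$$
F(2\|e\|+3\|e^+\|+2F)\le\frac F\sigma(5d+8b+13F)\le d^2+2\Lambda b+F\Lambda .
$$

Therefore

$$
\|a^+\|^2+\|e^+\|^2\le\Psi(z)-2\Lambda b+F(\Lambda-\|e^+\|). \tag{11}
$$

*Case 1.* $\|e^+\|\ge\Lambda$. The left side of (11) equals $\Psi(z^+)$, and the claim follows.

*Case 2.* $\|e^+\|<\Lambda$. We have $a^+=P_{\mathsf A}q=a-P_{\mathsf A}c_J$ and

$$
\langle a,c_J\rangle=\langle z-e,c_J\rangle\ge b^2+2\Lambda b-\|e\|b.
$$

Hence $\|a^+\|^2\le\|a\|^2-b^2-4\Lambda b+2\|e\|b$. Write $\max\{\|e\|,\Lambda\}=\Lambda+\vartheta$ with $\vartheta\ge0$. Then

$$
\Psi(z^+)-\Psi(z)\le-b^2-4\Lambda b+2(\Lambda+\vartheta)b-\vartheta^2=-(b-\vartheta)^2-2\Lambda b. \qquad\square
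$$

From now on, $B=3\sqrt m+1$.

**Definition 1** A sequence $(c^t,q^t)_{1\le t\le n}$ is an *$\varepsilon$-orbit* if the following conditions hold:

(O1) for $t\ge2$, $c^t+q^t=Pc^{t-1}+P^\perp q^{t-1}-u^t$ with $u^t\in V$ and $\|u^t\|\le\varepsilon$;

(O2) for $t\ge1$, $\|q^t\|\le B$, and each nonzero block $c^t_j$ satisfies $\|c_j^t\|\ge1-p$ and $\big\|q_j^t-p\|c_j^t\|^{p-2}c_j^t\big\|\le\varepsilon$.

An index $t$ is *$H$-regular* if $t\ge3$, the vectors $c^{t-1}$ and $c^t$ have the same support, and all their nonzero blocks have norm at least $H$.

The next lemma is the core of the paper. It is a counterpart, for ADMM iterates, of the lower bound theory for minimizers and stationary points [12, 16].

**Lemma 6** *For each $H\ge1$ there are $\varepsilon\in(0,1]$ and $N<\infty$, depending only on $H$ and the structural data, such that every $\varepsilon$-orbit has at most $N$ indices that are not $H$-regular.*

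**Proof** It suffices to treat finite $n\ge2$.

*Step 1: Choice of scales.* Put $\eta_0=4B/\sigma$. For $k=0,\dots,m$, define successively

$$
\Lambda_k=\frac p3(2\eta_k)^{p-1},\qquad F_k=\frac{\sigma^2\Lambda_k}{20},\qquad H_k=\max\Big\{H,\Big(\frac{2p\sqrt m}{F_k}\Big)^{1/(1-p)}\Big\},\qquad \eta_{k+1}=\frac{2\eta_k+H_k+4B}{\sigma}.
$$

The numbers $\Lambda_k$ decrease and are at most $1$. Take $\varepsilon=F_m/(2\sqrt m)$. Let $\Psi_J$ be the function of Lemma 5 with $F=F_{|J|}$, and put $z^t=c^t+q^t$.

For $t\ge2$, (O1) gives $\|P_{\mathsf A}z^t\|\le\|P^\perp z^t\|=\|P^\perp q^{t-1}\|\le B$. By (4) and Lemma 2, $\sigma\|P_{\mathsf E}z^t\|\le\|c_J^t\|+2B$. Also $z_J^t=(P_{\mathsf A}z^t+P_{\mathsf E}z^t)_J$. Thus, for every $J$,

$$
\|c_J^t\|-B\le\sqrt{\Psi_J(z^t)}\le(\|c_J^t\|+4B)/\sigma. \tag{12}
$$

*Step 2: Trapped sets.* Call $J$ *trapped at time $t\ge2$* if $\Psi_J(z^t)\le\eta_{|J|}^2$. The empty set is trapped by (12). Let $J$ be maximal under inclusion among the sets trapped at time $t$, and let $k=|J|$.

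The first inequality in (12) gives $\|c_J^t\|\le2\eta_k$. Moreover,

$$
\|c_j^t\|>H_k\quad\text{for all } j\notin J. \tag{13}
$$

Indeed, otherwise the second inequality in (12) would show that $J\cup\{j\}$ is trapped. By (O2),

$$
\|q^t_{J^c}\|\le\sqrt m\,(pH_k^{p-1}+\varepsilon)\le F_k,\qquad \langle c_J^t,q_J^t\rangle\ge(3\Lambda_k-\varepsilon)\sum_{j\in J}\|c_j^t\|\ge2\Lambda_k\|c_J^t\|.
$$

If $t<n$, Lemma 5 now yields

$$
\Psi_J(z^{t+1})\le\Psi_J(z^t)-2\Lambda_k\|c_J^t\|. \tag{14}
$$

In particular, $J$ is trapped at time $t+1$. We can therefore choose sets $J_2\subseteq J_3\subseteq\dots\subseteq J_n$ such that $J_t$ is a maximal trapped set at time $t$.

*Step 3: Counting.* The set $J_t$ changes at most $m$ times. The times with $|J_t|=k$ form an interval on which $J_t$ is a fixed set $J$. On this interval $\Psi_J$ starts at most at $\eta_k^2$ and does not increase. By (14) and (O2), it drops by at least $2(1-p)\Lambda_k$ after each time $t<n$ with $c_J^t\ne0$. So the number of times with $c^t_{J_t}\ne0$ is at most

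$$
N_1=1+\sum_{k=0}^m\frac{\eta_k^2}{2(1-p)\Lambda_k}.
$$

By (13), an index $t\ge3$ is $H$-regular whenever $J_{t-1}=J_t=J$ and $c_J^{t-1}=c_J^t=0$. Hence $N=2+m+2N_1$ has the required property. □

### 4.2 Descent Analysis

We return to the original units. Fix

$$
H=\frac{140}{1-\kappa},\qquad \theta=\frac{1+\kappa}2,
$$

and take the structural constants $\varepsilon$ and $N$ from Lemma 6.

Suppose that $\|v^t\|,\|c^t\|\le R$ along a run. Assumption 1(b) gives $\|G^Tu^t-\nabla_xh(v^t)\|\le\ell_R\|\Delta v^t\|$, and $G^T$ is injective on $V$. Hence there is $M=M(R)>0$, independent of $\alpha$ and $\lambda$, such that

$$
\|u^t\|\le M,\quad \delta\|\Delta c^t\|\le M\quad(t\ge1),\qquad \|\Delta u^t\|\le M(\|\Delta v^t\|+\|\Delta v^{t-1}\|)\quad(t\ge2). \tag{15}
$$

Our threshold is

$$
\bar\alpha(R)=\max\Big\{1,\ \alpha_0,\ H\delta,\ \frac{H^2M^2}\nu,\ \lambda^{-\frac1{1-p}}\Big(\frac M\varepsilon\Big)^{\frac{2-p}{1-p}}\Big\}. \tag{16}
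$$

The last term ensures that $M\le\varepsilon\alpha\tau$ for $\alpha\ge\bar\alpha(R)$.

Call $(v,c,q)$ *warm* if $\|q\|\le B\alpha\tau$ and $\|Gx-c\|\le2B\tau$. The *standard start* $c^0=Gx^0$, $q^0=0$, which is used in [18], is warm. When the penalty is constant, we write $\mathbb L^t=\mathbb L_\alpha(\mathcal T^t)$.

**Lemma 7** *Let $\alpha\ge\bar\alpha(R)$ be constant, and let $\|v^t\|,\|c^t\|\le R$ for all indices $t\ge0$ of a finite or infinite run.*

*(i) We have $\|q^t\|\le B\alpha\tau$ for $t\ge1$, and $\mathcal T^t$ is warm for $t\ge2$. The support of $c^t$ changes at most $N$ times.*

*(ii) There is a structural constant $K_0$ with the following property. If $\mathcal T^0$ is warm, there are numbers $0\le\omega_t\le K_0\alpha\tau^2+\nu R^2$, with $\omega_0=0$, such that*

$$
\mathbb L^t+\omega_t+\tfrac12X_t+Y_t\le\mathbb L^{t-1}+\theta\omega_{t-1} \tag{17}
$$

*for all but at most $2N$ indices $t\ge1$. At the exceptional indices, (17) holds with $K_0\alpha\tau^2$ added on the right.*

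**Proof** (i) By (7), (8), (15) and $M\le\varepsilon\alpha\tau$, the sequence $(c^t/\tau,\ q^t/(\alpha\tau))_{t\ge1}$ is an $\varepsilon$-orbit. The assertions follow from (O2), the identity $Gx^t-c^t=\Delta q^t/\alpha$, and Lemma 6. Below, *regular* means $H$-regular for this orbit.

(ii) *Step 1: Bounds at all indices.* Every iterate is now warm, so $\|P^\perp c^t\|\le2B\tau$. By (8), $P\Delta c^t=-(Pq^t+u^t)/\alpha$. Thus, for $t\ge1$,

$$
\|\Delta q^t\|\le2B\alpha\tau,\qquad\|\Delta c^t\|\le6B\tau,\qquad\|\Delta z^t\|\le8B\tau. \tag{18}
$$

The $c$-update does not increase $\mathbb L_\alpha$, and the $q$-update increases it by $Y_t$. With Assumption 1(a), this gives

$$
\mathbb L^t\le\mathbb L^{t-1}-X_t+Y_t+9B^2\alpha\tau^2. \tag{19}
$$

*Step 2: One regular index.* Let $t$ be regular, and let $J$ be the common set of zero blocks of $c^{t-1}$ and $c^t$. The map

$$
y\mapsto\lambda p\max\{\|y\|,H\tau\}^{p-2}y
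$$

is the gradient of a function that equals $\lambda\|y\|^p$ for $\|y\|\ge H\tau$. It is Lipschitz with constant $\lambda p(H\tau)^{p-2}\le\alpha/H$. Hence (7) gives

$$
g(c^{t-1})\ge g(c^t)-\langle s^t,\Delta c^t\rangle-\frac\alpha{2H}\|\Delta c^t\|^2,\qquad \|\Delta s^t_{J^c}\|\le\frac\alpha H\|\Delta c^t\|.
$$

The $c$-update therefore decreases $\mathbb L_\alpha$ by

$$
g(c^{t-1})-g(c^t)+\langle q^t,\Delta c^t\rangle+\frac\alpha2\|\Delta c^t\|^2\ge\frac\alpha4\|\Delta c^t\|^2 .
$$

Consequently,

$$
\mathbb L^t\le\mathbb L^{t-1}-X_t+Y_t. \tag{20}
$$

Since $\delta\le\alpha/H$, we also have $\|\Delta q^t_{J^c}\|\le\frac\alpha H(2\|\Delta c^t\|+\|\Delta c^{t-1}\|)$. Together with (15) and (16), this yields

$$
\frac1\alpha\max\{\|\Delta q^t_{J^c}\|^2,\|\Delta u^t\|^2\}\le\frac{20}{H^2}(X_t+X_{t-1}). \tag{21}
$$

Define $U_t=\alpha\|P_{\mathsf E}\Delta z^t\|^2+\|\Delta q^t_{J^c}\|^2/\alpha$ for regular $t$, and $U_t=Y_t$ for other $t$. For regular $t$, (8) gives $P_{\mathsf A}\Delta z^t=-P_{\mathsf A}c^{t-1}=0$. It follows that $\Delta q_J^t/\alpha=\Delta z_J^t=(P_{\mathsf E}\Delta z^t)_J$. With (18), we obtain at every index

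$$
Y_t\le U_t\le68B^2\alpha\tau^2. \tag{22}
$$

*Step 3: Two consecutive regular indices.* Call $t$ exceptional unless both $t-1$ and $t$ are regular. There are at most $2N$ exceptional indices. For any other $t$, the two indices share the same $J$, so (3) and (8) give

$$
\Delta z^t=T_J\Delta z^{t-1}-\big((2P-I)\Delta q^{t-1}_{J^c}+\Delta u^t\big)/\alpha.
$$

Apply Lemma 2, (21) and the inequality $(\kappa a+b)^2\le\kappa a^2+b^2/(1-\kappa)$. We get

$$
U_t\le\kappa U_{t-1}+\frac{100}{(1-\kappa)H^2}(X_t+X_{t-1}+X_{t-2}).
$$

Put $\gamma=4/(1-\kappa)$. Then $(\gamma+2)\kappa\le\theta\gamma$ and $\gamma+2\le6/(1-\kappa)$. Since $600/140^2<1/32$,

$$
(\gamma+2)U_t\le\theta\gamma U_{t-1}+\tfrac1{32}(X_t+X_{t-1}+X_{t-2}). \tag{23}
$$

*Step 4: Conclusion.* Set $\omega_0=X_0=0$ and $\omega_t=\gamma U_t+\frac14X_t+\frac1{16}X_{t-1}$ for $t\ge1$. The stated bound on $\omega_t$ follows from (18) and (22).

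If $t$ is not exceptional, then (22), (23) and $\theta\ge1/2$ give

$$
2Y_t+\omega_t\le\theta\gamma U_{t-1}+\tfrac9{32}X_t+\tfrac3{32}X_{t-1}+\tfrac1{32}X_{t-2}\le\theta\omega_{t-1}+\tfrac12X_t .
$$

Adding (20) proves (17). If $t$ is exceptional, (22) gives

$$
2Y_t+\omega_t\le\theta\omega_{t-1}+\tfrac12X_t+68(\gamma+2)B^2\alpha\tau^2,
$$

and we add (19) instead. □

The last lemma adapts the finite length argument of [1, 4]. It does not require a large penalty.

**Lemma 8** *Suppose that the penalty is eventually constant and $\{(v^t,c^t)\}$ is bounded. Suppose also that (17) holds for all large $t$, with some $\theta\in[0,1)$ and some $\omega_t\ge0$. Then $\{\mathcal T^t\}$ is bounded, the support of $c^t$ is eventually constant, and every accumulation point is a KKT point. If $f$ is tame, then $\sum_t\|\Delta\mathcal T^t\|<\infty$.*

**Proof** We consider only large $t$, and $K$ denotes constants independent of $t$. By (7), $\{q^t\}$ is bounded, so $\mathbb L^t$ is bounded below. Thus $\Xi_t=\mathbb L^t+\omega_t$ decreases to a finite limit $\Xi_*$, and

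$$
d_t^2:=\Xi_{t-1}-\Xi_t\ge\tfrac12X_t+Y_t+(1-\theta)\omega_{t-1}.
$$

Hence $\|\Delta\mathcal T^t\|\le Kd_t\to0$ and $\sqrt{\omega_t}\le Kd_{t+1}\to0$. Since nonzero blocks have norm at least $c_\mu$, the support is eventually constant.

Let a subsequence converge to $\mathcal T^*$. Assumption 1(c) with $\xi'=\xi^*$ and lower semicontinuity show that $r(\xi^t)\to r(\xi^*)$ along it. Thus $\mathbb L_\alpha(\mathcal T^*)=\Xi_*$. By (9) and the closedness of the limiting subdifferential, $\mathcal T^*$ is a KKT point.

Now let $f$ be tame. If $\Xi_t=\Xi_*$ for some large $t$, the iterates are constant from then on. Otherwise put $\Upsilon(\mathcal T,y)=\mathbb L_\alpha(\mathcal T)+y^2$. This function equals $\Xi_*$ on the compact set of accumulation points of $(\mathcal T^t,\sqrt{\omega_t})$. By (9) and $\alpha(Gx^t-c^t)=\Delta q^t$,

$$
\operatorname{dist}\big(0,\partial\Upsilon(\mathcal T^t,\sqrt{\omega_t})\big)\le K(d_t+d_{t+1}).
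$$

Take $\varphi$ from Lemma 3 and put $\varphi_t=\varphi(\Xi_t-\Xi_*)$. Concavity gives $d_{t+1}^2\le K(d_t+d_{t+1})(\varphi_t-\varphi_{t+1})$, and so

$$
d_{t+1}\le\tfrac14(d_t+d_{t+1})+K(\varphi_t-\varphi_{t+1}).
$$

Summing shows that $\sum_td_t<\infty$. □

### 4.3 Main Results

**Theorem 1** *Let $0<p<1$, let $G$ be arbitrary, and let Assumption 1 hold. Run ADMM on (5) with a constant penalty $\alpha$. Suppose that, for some $R$,*

$$
\alpha\ge\bar\alpha(R)\qquad\text{and}\qquad\|v^t\|,\|c^t\|\le R\ \text{ for all }t. \tag{24}
$$

*Then the following statements hold, with structural constants $N$ and $K$.*

*(i) The support of $c^t$ changes at most $N$ times.*

*(ii) The multipliers are bounded, and every accumulation point is a KKT point. If $f$ is tame, then $\sum_t\|\Delta\mathcal T^t\|<\infty$, and $\mathcal T^t$ converges to a KKT point.*

*(iii) For the standard start there is $K_R$, depending only on $\nu$, $\ell_R$ and $\|G\|$, such that*

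$$
\sum_{t\ge1}\operatorname{res}(\mathcal T^t)^2\le K_R\,\alpha\,\big(\Phi(v^0)+K\alpha\tau^2\big).
$$

*In particular, an $\epsilon$-KKT point is reached in $\mathcal O(\epsilon^{-2})$ iterations.*

*Moreover, if the start is standard and $\{v:\Phi(v)\le\Phi(v^0)+1\}$ is bounded, then there is $R$ such that (24) holds for all sufficiently large $\alpha$.*

**Proof** *Step 1: Support and convergence.* Part (i) is contained in Lemma 7(i). Since $\mathcal T^2$ is warm, Lemma 7(ii) applies to the run starting there. Hence (17) holds for all large $t$, and Lemma 8 gives (ii).

*Step 2: Complexity.* For the standard start, $\mathbb L^0=\Phi(v^0)$. Summing the inequalities of Lemma 7(ii) gives

$$
\mathbb L^n+\sum_{t=1}^n\big(\tfrac12X_t+Y_t\big)\le\Phi(v^0)+2NK_0\alpha\tau^2. \tag{25}
$$

This uses (24) only for $t\le n$. We also have $\mathbb L^n\ge-\|q^n\|^2/(2\alpha)\ge-B^2\alpha\tau^2/2$. Since $\alpha\ge\max\{1,\delta\}$, (9) gives $\operatorname{res}(\mathcal T^t)^2\le K_R\alpha(\frac12X_t+Y_t)$. This proves (iii).

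*Step 3: Boundedness.* For any $(v,c,q)$, put $y=Gx-c$. Then

$$
\mathbb L_\alpha(v,c,q)\ge f(v)+g(c)+\frac\alpha4\|y\|^2-\frac{\|q\|^2}\alpha .
$$

Since $s^p\le2+s^2/4$ for $s\ge0$, we have $g(y)\le2m\alpha\tau^2+\frac\alpha4\|y\|^2$. Subadditivity gives $g(Gx)\le g(c)+g(y)$. Thus

$$
\max\{\Phi(v),g(c)\}\le\mathbb L_\alpha(v,c,q)+\|q\|^2/\alpha+2m\alpha\tau^2. \tag{26}
$$

Choose $R$ so that the sublevel sets of $\Phi$ and of $g$ at level $\Phi(v^0)+1$ lie in the balls of radius $R$ about the origin. Let $\alpha\ge\bar\alpha(R)$ be so large that $(2NK_0+B^2+2m)\alpha\tau^2\le1$.

The bounds in (24) hold at $t=0$. Suppose they hold up to time $n$. Then (25) holds and $\|q^n\|\le B\alpha\tau$. The primal updates give $\mathbb L_\alpha(v^{n+1},c^{n+1},q^n)\le\mathbb L^n$. By (26), both $\Phi(v^{n+1})$ and $g(c^{n+1})$ are at most $\Phi(v^0)+1$. So the bounds hold at time $n+1$. □

**Remark 2** Theorem 1(ii) also covers the capped rule $\alpha\leftarrow\min\{\rho\alpha,\alpha_{\max}\}$ with $\alpha_{\max}\ge\bar\alpha(R)$. One applies it from the iteration at which the cap is reached.

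The objective of (1) need not be level-bounded. In that case the radius of a run may depend on $\alpha$, so (24) cannot be arranged in advance. The next theorem removes this difficulty and replaces [18, Theorem 4] for $0<p<1$.

**Theorem 2** *Let $0<p<1$, let $G$ be arbitrary, and let Assumption 1 hold. Run Algorithm 1 with any $\mathcal T^0$, $\alpha_0>0$ and $\rho>1$, and suppose that $\{(v^t,c^t)\}$ is bounded. Then the penalty and the support of $c^t$ are eventually constant, the multipliers are bounded, and every accumulation point is a KKT point. If $f$ is tame, the whole sequence $\{\mathcal T^t\}$ has finite length and converges to a KKT point.*

*In particular, all these conclusions hold for (1) with the DTDL sweep, arbitrary matrices $G_i$, and the $\ell_q$, SCAD or MCP penalty $\psi$.*

**Proof** *Step 1: A late stage.* Let $R$ bound $\|v^t\|$ and $\|c^t\|$, and suppose that there are infinitely many failures. Let stage $i$ consist of the iterations that begin with $i^2\le k<(i+1)^2$. It has the constant penalty $\alpha=\rho^{i-1}\alpha_0$ and contains exactly $2i+1$ failures. Choose $i$ so large that

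$$
\alpha\ge\bar\alpha(R),\qquad 1-i^{-2}\ge\theta,\qquad i^2\ge K_0\alpha\tau^2+\nu R^2,\qquad 2i+1>2N+3.
$$

Discard the first two iterations of this stage. By Lemma 7(i), the rest is a run with a warm start. Let $\omega_t$ be given by Lemma 7(ii) for this run.

*Step 2: Counting failures.* Let $\chi_t$ be the credit at the end of iteration $t$. After a failure in this run, $\chi_t\ge i^2\ge\omega_t$. If $\chi_{t-1}\ge\omega_{t-1}$ and $t$ is not exceptional, then (17) shows that the credit computed in Step 2 of Algorithm 1 is at least

$$
\theta\omega_{t-1}+\mathbb L^{t-1}-\mathbb L^t-\tfrac12X_t-Y_t\ge\omega_t\ge0 .
$$

So $t$ is not a failure, and $\chi_t\ge\omega_t$. It follows that, for consecutive failures $t<t'$, the interval $(t,t']$ contains an exceptional index. The stage therefore contains at most $2N+3$ failures, a contradiction.

*Step 3: Conclusion.* After the last failure, $k$ and $\alpha$ are constant and $\chi_t\ge0$. The credit update is then (17), with equality, for $\omega_t=\chi_t$ and with $1-1/k$ in place of $\theta$. Lemma 8 gives the assertions. The statement about (1) follows from Lemma 4. □

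Theorem 1 also applies to the classical method, which has no proximal terms.

**Corollary 1** *Let $0<p<1$ and $\ker A\cap\ker G=\{0\}$, and consider*

$$
\min_x\ \frac12\|Ax-y\|^2+\lambda\sum_{j=1}^m\|(Gx)_j\|^p .
$$

*Fix any $x^0$ and use the standard start. For every sufficiently large constant penalty, the classical ADMM converges with finite length to a KKT point. It reaches an $\epsilon$-KKT point in $\mathcal O(\epsilon^{-2})$ iterations.*

**Proof** Take $\delta=0$ and omit $\xi$. Exact minimization in $x$ satisfies Assumption 1 with $\nu=\lambda_{\min}(A^TA+\alpha_0G^TG)>0$ and $\ell_R=0$. The objective is tame. It is level-bounded because $\|Ax\|+\|Gx\|$ is a norm. Apply Theorem 1. □

Taking $G$ to be the discrete gradient gives anisotropic and isotropic $\ell_p$ total variation in any dimension. No hypothesis on the iterates remains in this corollary.

## 5 Discussions

In this section, we show that the penalty can neither grow geometrically nor be too small. The proofs are in Appendices B and C.

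### 5.1 Failure of the Geometric Penalty

**Theorem 3** *For all $p\in(0,2]$, $\alpha_0>0$, $\rho>1$ and $\delta>0$, there are an instance of (1) and a standard start for which Algorithm 2 of [18] converges to a point that is not a KKT point.*

**Remark 3** The gap in [18] is in equation (37), where $C_i^t$ is replaced by $C_i^{t+1}$ inside a term multiplied by the penalty. This needs the product of the penalty and $C_i^{t+1}-C_i^t$ to vanish. In our example, that product tends to a nonzero limit.

### 5.2 Optimality of the Penalty Threshold

For fixed $f$, $G$, $\delta$ and $R$, (16) gives $\bar\alpha(R)=\mathcal O(\lambda^{-1/(1-p)})$ as $\lambda\to0$. This order cannot be reduced for the class (5).

**Theorem 4** *Fix $0<p<1$ and $\delta\ge0$. Let $f(x)=\frac12(x-1)^2$ on $\mathbb R$ and $G=(1,1)^T$, with scalar blocks and an exact or proximal $x$-update. There is $c_0>0$ with the following property. For every sufficiently small $\lambda$, ADMM with some constant penalty $\alpha\ge c_0\lambda^{-1/(1-p)}$ has an orbit of period two that satisfies $|x^t|,\|c^t\|\le1$ and contains no feasible point.*

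Thus, unlike in the surjective case [9], no threshold depending only on $f$, $G$ and $\delta$ can work for all $\lambda$.

### 5.3 Analysis of Limitations

Our positive results use the infinite slope of the regularizer at zero. They do not address $1\le p\le2$, which includes the values used in the experiments of [18]. The constants $N$ and $1/\varepsilon$ grow very quickly with $m$, so (16) is not a practical recipe; Algorithm 1 does not use them.

For (1) in general, primal boundedness remains a hypothesis, as in [18]. Theorem 1 removes it when $\psi$ is coercive and $\mathcal J$ and all $G_i$ are injective, because the objective is then level-bounded.

## 6 Conclusions and Future Work

We have proved that ADMM with a bounded penalty converges for $\ell_p$ regularization, $0<p<1$, composed with an arbitrary linear map. The proof bounds the number of support changes before any descent is known. For the DTDL model, it yields whole-sequence convergence with the original primal and dual updates. Two questions remain open: whether the number of support changes is polynomial in $m$ for graph difference matrices, and whether a similar theorem holds for $p=0$.

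## A Appendix: Proof of Lemma 4

**Proof** The number $\beta\prod_i\|D_i\|^2$ is a Lipschitz constant of $\nabla_{\mathcal L}h$ with respect to $\mathcal L$. By the descent lemma, the $\mathcal L$-step lowers $\mathbb L_\alpha$ by at least $\frac\delta2\|\mathcal L^+-\mathcal L\|_F^2$. Each other step is an exact proximal minimization and gives the corresponding decrease. This proves (a), as in [18, Lemma 1].

Let $\|v\|,\|v^+\|\le R$. The optimality condition of a block $b$ reads

$$
0\in\partial r_b(v_b^+)+\nabla_bh(\tilde v)+\pi_b+\mu_b(v_b^+-v_b).
$$

Here $r_b$ is the regularizer of the block, which is zero for $D_i$ and $\Theta$. The point $\tilde v$ consists of old and new blocks, so $\|\tilde v\|\le2R$ and $\|\tilde v-v^+\|\le\|v^+-v\|$. The coefficient $\mu_b$ is at most $\delta+\beta\max\{10^{-3},R^6\}$.

Write $C_i$ and $Q_i$ for the components of $c$ and $q$. Then $\pi_b=G_i^T(Q_i+\alpha(G_iD_i^+-C_i))$ for the block $D_i$, and $\pi_b=0$ otherwise. Since $G$ is block diagonal, $\pi_b$ is exactly the constraint term in $\partial_v\mathbb L_\alpha(v^+,c,q)$. Thus (b) follows from the Lipschitz continuity of $\nabla h$ on the ball of radius $2R$.

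Each of $\mathcal L^+$ and $\mathcal E^+$ globally minimizes its regularizer plus a quadratic function. These quadratics do not involve $c$, $q$, $\lambda$ or $\alpha$, and their Lipschitz constants on the ball of radius $R$ are bounded in terms of $R$. Comparing with the corresponding blocks of $\xi'$ gives (c). □

## B Appendix: Proof of Theorem 3

**Proof** Take data of size $2\times1\times1$ with $\mathcal Y_0=(1,0)^T$, and dictionaries with one column. Let $G_1=(1,-1)$; the matrices $G_2$ and $G_3$ have no rows. Let $\beta=\lambda_1=1$, and let $\mathcal J$ be arbitrary. Let $\psi$ be the MCP equal to $|s|-s^2/2$ for $|s|\le1$ and to $1/2$ otherwise. Start from

$$
\mathcal L=0,\quad \mathcal E=\mathcal Y_0,\quad \Theta=0,\quad D_1=(2,0)^T,\quad D_2=D_3=1,\quad c=2,\quad q=0 .
$$

The data residual is zero whatever $D_1$ is. For $s_0\in\{0,1\}$, the function $\psi(s)+\frac{1+\delta}2(s-s_0)^2$ is strongly convex and stationary at $s_0$. Hence $\mathcal L,\mathcal E,\Theta,D_2,D_3$ never move.

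Put $\alpha_t=\rho^t\alpha_0$, $S=\sum_t1/\alpha_t<\infty$ and $y^t=G_1D_1^t$. The $D_1$-step gives $\Delta D_1^{t+1}=\frac12G_1^T\Delta y^{t+1}$ and

$$
(\alpha_t+\tfrac\delta2)\Delta y^{t+1}=-q^t-\alpha_t(y^t-c^t),\qquad q^{t+1}=-\alpha_t\Delta c^{t+1}-\tfrac\delta2\Delta y^{t+1}. \tag{27}
$$

Let $\epsilon=\lambda_2\max_{1\le c\le3}pc^{p-1}$ and $m_t=\max\{\epsilon,|q^0|,\dots,|q^t|\}$. The multiplier update and (27) imply

$$
|y^t-c^t|\le2\rho m_t/\alpha_t,\qquad|\Delta y^{t+1}|\le3\rho m_t/\alpha_t. \tag{28}
$$

Suppose that $c^0,\dots,c^n\in[1,3]$. For $t<n$, the $c$-step gives $q^{t+1}=g'(c^{t+1})+\delta\Delta c^{t+1}$. Eliminating $\Delta c^{t+1}$ with (27), we get $|q^{t+1}|\le\epsilon+\frac\delta2|\Delta y^{t+1}|$. Hence

$$
m_{t+1}\le\Big(1+\frac{3\rho\delta}{2\alpha_t}\Big)m_t,\qquad m_n\le\epsilon\, e^{3\rho\delta S/2}.
$$

By (28), the next proximal center $\zeta=(\alpha_ny^{n+1}+q^n+\delta c^n)/(\alpha_n+\delta)$ satisfies $|\zeta-2|\le K\lambda_2$, with $K$ independent of $n$ and $\lambda_2$. Comparing the minimizer $c^{n+1}$ with $\zeta$ gives $\frac{\alpha_0}2|c^{n+1}-\zeta|^2\le\lambda_2|\zeta|^p$. So a sufficiently small $\lambda_2>0$, chosen independently of $n$, ensures $c^{n+1}\in[1,3]$.

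By induction, $c^t\in[1,3]$ for all $t$, and $\{m_t\}$ is bounded. By (28), $D_1^t$ converges and $c^t\to c^*\in[1,3]$. Then $q^t\to q^*=g'(c^*)>0$. Since $\mathcal L=0$, the KKT condition for $D_1$ reads $G_1^Tq^*=0$, which fails. □

## C Appendix: Proof of Theorem 4

**Proof** For $\alpha\ge\max\{1,5\delta\}$, define

$$
k_p=\frac{p\,(4/3)^{p-2}}{2(1-p)},\qquad a=\Big(\frac{1+\alpha}2+2\delta+2k_p(\alpha+\delta)\Big)^{-1}\le1,\qquad \lambda=\frac{k_p(\alpha+\delta)a^{2-p}}p .
$$

With $\mu=\lambda/(\alpha+\delta)$, we have $c_\mu=\frac34a$ and $\mu pa^{p-1}=k_pa$. Put $q_-=(k_p(\alpha+\delta)+\delta)a$ and $q_+=q_-+\alpha a/2$. Start from

$$
x=a/2,\qquad c=(a,0),\qquad q=(q_-,q_+).
$$

The definition of $a$ gives $x-1+q_-+q_++\alpha(2x-a)=0$, so the $x$-step leaves $x$ unchanged. The two proximal centers are

$$
\zeta_1=\frac{\alpha/2+2\delta}{\alpha+\delta}\,a+k_pa\le c_\mu+\mu pa^{p-1}<\zeta_\mu,\qquad \zeta_2=a+\mu pa^{p-1}>\zeta_\mu .
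$$

By Lemma 1, the new $c$ is $(0,a)$. The new multiplier is then $(q_+,q_-)$. By symmetry, the orbit has period two, and $Gx\neq c$ at both of its points.

Finally, $\lambda$ depends continuously on $\alpha$, and $\lambda\alpha^{1-p}$ tends to a positive limit as $\alpha\to\infty$. So every sufficiently small $\lambda$ arises from some $\alpha\ge c_0\lambda^{-1/(1-p)}$. □
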